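\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\tg}{\tilde g}
\newcommand{\tF}{\tilde F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathrm{tol}}
\DeclareMathOperator{\dist}{dist}

\title{An Untruncated Wolfe-Type Spectral Conjugate Gradient Method with Sharp Error Bounds for Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

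\begin{abstract}
Jauny and Kumar proved global convergence of a spectral Dai--Kou method applied to an inexactly evaluated Moreau--Yosida regularization. They truncate the conjugate parameter and require the proximal errors to satisfy $\eps_k=o(\norm{d_k}^2)$. We show that neither restriction is needed: $\eps_k\to0$ suffices, with any truncation or with none. Moreover, the errors do not accumulate. If they are at most $\eps$, the optimality gap after $N$ iterations is $O(R_0^2/(\lambda N)+R_0\sqrt{\eps/\lambda})$, where $\lambda$ is the regularization parameter and $R_0$ measures the initial level set. Both terms are sharp. Nonincreasing tolerances of fixed relative size give the rate $o(1/N)$, and a linear rate under quadratic growth. Without this monotonicity, arbitrarily small relative errors can prevent convergence.
\end{abstract}

\section{Introduction}

Conjugate gradient (CG) methods minimize a smooth function while storing only a few vectors. In the spectral form of Birgin and Mart\'inez \cite{bm}, the iteration is
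\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_kd_k,
\]
where $g_k$ is the gradient at $x_k$ and $\alpha_k$ usually satisfies the Wolfe conditions. The conjugate parameters of Hager and Zhang \cite{hz} and of Dai and Kou \cite{dk} give sufficient descent for any such step. Those papers prove convergence of the unmodified formulas for strongly convex functions, and truncate $\beta_k$ to treat general functions.

Our concern is the problem
\begin{equation}\label{prob}
f^\star=\min_{x\in\R^n}f(x),
\end{equation}
with $f:\R^n\to\R$ convex and possibly nonsmooth. CG methods can be applied to its Moreau--Yosida regularization
\begin{equation}\label{myr}
F(x)=\min_{z\in\R^n}\Big\{f(z)+\frac1{2\lambda}\norm{z-x}^2\Big\},\qquad\lambda>0.
\end{equation}
The inner problem is solved only to some tolerance $\eps_k$, so both the values and the gradients of $F$ contain errors.

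Yuan, Wei, and Li \cite{ywl} and Woldu et al.\ \cite{woldu} followed this approach with Armijo-type searches. The closest work to ours is that of Jauny and Kumar \cite{jk}, who combine a spectral parameter, the Dai--Kou formula, and a Wolfe-type search. They truncate $\beta_k$ so that $\norm{\beta_kd_k}$ is at most a quarter of the norm of the computed gradient. Their main theorem states that $\nabla F(x_k)\to0$ and that all accumulation points are optimal, provided the initial level set is bounded, $\eps_k\downarrow0$, and $\eps_k=o(\norm{d_k}^2)$. They also obtain a linear rate when $f$ is strongly convex and the tolerances satisfy further conditions, including geometric decay.

Complexity bounds for nonlinear CG commonly rest on similar safeguards. Restart tests keep the direction well aligned with the negative gradient in \cite{cr,mmmc}, and for noisy data in \cite{bor}. The experiments in \cite{mmmc} find that a tight bound on $\norm{\beta_kd_k}$ harms performance. Karimi and Vavasis \cite{kv} obtain accelerated rates with exact gradients by switching to accelerated gradient steps. The inexact quasi-Newton method of Lin, Mairal, and Harchaoui \cite{lmh} for \eqref{myr} falls back on proximal point steps. Das Gupta, Freund, Sun, and Taylor \cite{dfst} give rates without safeguards, assuming exact gradients, exact line searches, and strong convexity.

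These results leave open how an unsafeguarded CG method responds to errors. Its direction may be almost orthogonal to the computed gradient. The slopes tested by the line search can then be much smaller than the gradient error, and the direction may point uphill for $F$. Errors also enter all later directions through the recurrence, and for accelerated methods they are known to accumulate under some oracle models \cite{dgn}. We prove that they do not accumulate here.

Our contributions are as follows.
\begin{enumerate}
\item[(i)] We prove the conclusion of the main theorem of \cite{jk} for every truncation or restart rule, including none, with only $\eps_k\to0$ required of the tolerances. For arbitrary tolerances bounded by $\eps$, we bound the gap by $O(R_0^2/(\lambda N)+R_0\sqrt{\eps/\lambda})$ (Theorem~\ref{thm:global}). To our knowledge, this is the first such error bound for nonlinear CG without truncation or restarts.
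\item[(ii)] For nonincreasing tolerances of fixed relative size, we obtain the rate $o(1/N)$. Under quadratic growth we obtain a linear rate, with no geometric schedule for the tolerances (Theorem~\ref{thm:linear}). The admissible relative error does not depend on the conditioning.
\item[(iii)] We show that both terms in (i) are sharp (Proposition~\ref{prop:lower}). We also show that, without monotonicity, no relative error level guarantees convergence of the untruncated method (Proposition~\ref{prop:fail}).
\end{enumerate}

Section~\ref{sec:prelim} collects facts about $F$ and its approximations. Section~\ref{sec:method} describes the method and proves these results in the order listed.

\section{Preliminaries}\label{sec:prelim}

Let $p(x)$ be the minimizer in \eqref{myr}. We use the following standard facts \cite{hl}.
\begin{enumerate}
\item[(i)] $F$ is convex, and $g(x)=\nabla F(x)=(x-p(x))/\lambda$ is $1/\lambda$-Lipschitz continuous.
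\item[(ii)] $f$ and $F$ have the same infimum $f^\star$ and the same set $S$ of minimizers.
\item[(iii)] $g(x)\in\partial f(p(x))$.
\end{enumerate}
An evaluation with tolerance $\eps\ge0$ returns a point $p^a$, together with
\[
F^a(x,\eps)=f(p^a)+\frac1{2\lambda}\norm{p^a-x}^2,\qquad g^a(x,\eps)=\frac{x-p^a}{\lambda},
\]
such that $F(x)\le F^a(x,\eps)\le F(x)+\eps$. Nothing else is assumed about the choice of $p^a$.

The usual inequality for smooth convex functions remains valid, with no error term, when one of its two points is evaluated inexactly. Its consequence \eqref{graderr} is well known \cite{fq}.

\begin{proposition}\label{prop:myr}
For all $x,z\in\R^n$ and $\eps\ge0$,
\begin{align}
\frac\lambda2\norm{g^a(x,\eps)-g(z)}^2&\le F^a(x,\eps)-F(z)-g(z)^\top(x-z),\label{key}\\
\norm{g^a(x,\eps)-g(x)}&\le\sqrt{2\eps/\lambda}.\label{graderr}
\end{align}
\end{proposition}

\begin{proof}
By (iii), $f(p^a)\ge f(p(z))+g(z)^\top(p^a-p(z))$. Substitute $f(p^a)=F^a-\frac\lambda2\norm{g^a}^2$, $f(p(z))=F(z)-\frac\lambda2\norm{g(z)}^2$, and $p^a-p(z)=x-z-\lambda(g^a-g(z))$ to get \eqref{key}. Taking $z=x$ gives \eqref{graderr}.
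\end{proof}

We write $p_k^a$ for the point returned at $x_k$, and
\[
\tF_k=F^a(x_k,\eps_k),\quad \tg_k=g^a(x_k,\eps_k),\quad g_k=g(x_k),\quad G_k=\norm{\tg_k},\quad E_k=\sqrt{2\eps_k/\lambda}.
\]
Thus $\norm{\tg_k-g_k}\le E_k$.

\section{The Proposed Method}\label{sec:method}

We consider the iteration
\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-\tg_0,\qquad d_{k+1}=-\theta_{k+1}\tg_{k+1}+\beta_kd_k.
\end{equation}
Fix $0<\delta\le\sigma<1$ and $0<\eta\le\frac34$. The letter $C$ denotes positive constants that depend only on $\delta,\sigma,\eta$ and may change from line to line.

\subsection{The conjugate parameter $\beta_k$}

With $y_k=\tg_{k+1}-\tg_k$, we take
\begin{equation}\label{beta}
\beta_k=\chi_k\hat\beta_k,\qquad \chi_k\in[0,1],\qquad
\hat\beta_k=\frac{\tg_{k+1}^\top y_k}{d_k^\top y_k}-\norm{y_k}^2\frac{d_k^\top\tg_{k+1}}{(d_k^\top y_k)^2}.
\end{equation}
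The factors $\chi_k$ are arbitrary. The choice $\chi_k\equiv1$ gives the untruncated Dai--Kou formula, and $\chi_k=0$ is a restart.

\subsubsection{The spectral parameter $\theta_k$}

Any value $\theta_{k+1}\ge\frac14+\eta$ is allowed, with no upper bound. This includes $\theta_{k+1}=1$ and the safeguarded quasi-Newton value of \cite{jk}.

\subsubsection{Wolfe-type line search}

As in \cite{jk}, the step $\alpha_k>0$ must satisfy
\begin{align}
\tF_{k+1}&\le\tF_k+\delta\alpha_k\tg_k^\top d_k,\label{W1}\\
\tg_{k+1}^\top d_k&\ge\sigma\tg_k^\top d_k.\label{W2}
\end{align}
Our theorems apply to every run whose steps pass these two tests. The next result shows that such steps can be found by the standard doubling and bisection procedure. That procedure keeps a bracket, initially $(0,\infty)$. A trial violating \eqref{W1} becomes the upper end, and a trial violating only \eqref{W2} becomes the lower end. The next trial is the midpoint, or twice the lower end if the bracket is unbounded.

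\begin{proposition}\label{prop:search}
Let $\delta<\sigma$, $f^\star>-\infty$, $m=-\tg_k^\top d_k/\norm{d_k}>0$, and $\eps_{k+1}\le\lambda(\sigma-\delta)^2m^2/8$. Started at a step of length $t_0=(1-\delta)\lambda m$, the procedure satisfies \eqref{W1}--\eqref{W2} within $C\log\big(2+(\tF_k-f^\star)/(\lambda m^2)\big)$ evaluations.
\end{proposition}

\begin{proof}
Put $\phi(t)=F(x_k+td_k/\norm{d_k})$ and $\zeta=\sigma-\delta$. Using $p_k^a$ as a candidate in \eqref{myr} gives $\phi(t)\le\tF_k-mt+t^2/(2\lambda)$. Hence $t_0$ passes \eqref{W1}, and all trial lengths are at least $t_0\ge\zeta\lambda m$.

If a trial length $l$ violates \eqref{W2}, then $\phi'(l)\le-(\delta+\zeta/2)m$ by \eqref{graderr}. For $l\le t\le l+\zeta\lambda m/2$, convexity and smoothness give
\[
\phi(t)+\eps_{k+1}\le\phi(0)+t\phi'(l)+\frac{(t-l)^2}{2\lambda}+\eps_{k+1}
\le\tF_k-\delta mt-\frac{\zeta mt}2+\frac{\zeta^2\lambda m^2}4\le\tF_k-\delta mt.
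\]
So the bracket is always longer than $\zeta\lambda m/2$. Every length above $(\tF_k-f^\star)/(\delta m)$ violates \eqref{W1}. These two facts bound the numbers of doublings and bisections.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{Wolfe-type spectral CG with optional truncation}\label{algo}
\begin{algorithmic}
\Statex \textbf{Initialization:} Given $x_0$, $\lambda>0$, $\eps_0\ge0$, and $\tol\ge0$, evaluate $\tF_0,\tg_0$. Put $d_0=-\tg_0$, $k=0$.
\Statex \textbf{Step 1.} If $G_k\le\tol$, return $p_k^a$.
\Statex \textbf{Step 2.} Find $\alpha_k>0$ and an evaluation at $x_{k+1}=x_k+\alpha_kd_k$, with some tolerance $\eps_{k+1}\ge0$, satisfying \eqref{W1}--\eqref{W2}.
\Statex \textbf{Step 3.} Select $\chi_k\in[0,1]$ and $\theta_{k+1}\ge\frac14+\eta$, and form $d_{k+1}$ from \eqref{iter}--\eqref{beta}.
\Statex \textbf{Step 4.} Increase $k$ by one and return to Step 1.
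\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm of \cite{jk} is an instance of Algorithm~\ref{algo}. Besides truncating $\beta_k$, it restarts whenever $|d_k^\top y_k|<\rho$, for a fixed $\rho>0$. In an infinite convergent run of that algorithm, $d_k$ and $y_k$ tend to zero, so all but finitely many of its steps are inexact steepest descent steps. The results below allow the conjugate term to remain active throughout.
\end{remark}

\subsection{Global convergence properties}

We retain one assumption from \cite{jk}. It is not needed in Lemmas~\ref{lem:dir}--\ref{lem:avg}.

\begin{assumption}\label{ass:level}
The set $\{x:F(x)\le F(x_0)\}$ is bounded.
\end{assumption}

Define
\[
P_k=-\tg_k^\top d_k,\qquad \Delta_k=\tF_k-\tF_{k+1},\qquad c_k=\frac{P_k}{G_k\norm{d_k}},\qquad q_k=\frac{c_k}{c_{k+1}}.
\]
Then \eqref{W1} reads $\alpha_kP_k\le\Delta_k/\delta$. The number $c_k$ is the cosine of the angle between $d_k$ and $-\tg_k$, and $c_0=1$. We do not bound $c_k$ from below. Instead, we split the run into blocks of at most three steps and show that a block with little decrease must raise the cosine by a fixed factor. Since $c_k\le1$, this cannot happen too often.

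That small gradient changes correct a poor CG direction is the idea behind Property~($*$) of Gilbert and Nocedal \cite{gn}. Multiplying one-step estimates along the run follows Powell's analysis of BFGS \cite{powell}. The new difficulty lies in the steps whose computed slopes are dominated by error.

We begin with the algebra of the direction. The descent estimate is obtained by completing a square, as in \cite{hz,jk}. Put
\[
\xi_k=\frac{d_k^\top\tg_{k+1}}{d_k^\top y_k},\qquad v_k=\tg_{k+1}-\xi_ky_k,\qquad t_k=\frac{|\beta_k|P_kG_{k+1}}{P_{k+1}G_k}.
\]
If the run ends with $\tg_{k+1}=0$, then $\beta_k=0$, and we set $c_{k+1}=1$ and $t_k=0$.

\begin{lemma}\label{lem:dir}
At every iteration, $d_k^\top y_k\ge(1-\sigma)P_k>0$, $0<1-\xi_k\le1/(1-\sigma)$, and
\begin{gather}
P_{k+1}\ge\eta\max\{1,\theta_{k+1}\}G_{k+1}^2,\qquad \beta_kP_k=\chi_k(1-\xi_k)y_k^\top v_k,\label{descent}\\
q_k\le\frac{c_k}\eta+t_k\le\frac{2\norm{y_k}}{\eta(1-\sigma)G_k}.\label{qbound}
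\end{gather}
If $\beta_k<0$, then
\begin{equation}\label{tneg}
t_k\le\min\Big\{\frac1\eta,\frac{G_k}{4\eta G_{k+1}}\Big\},\qquad\text{and}\qquad t_k\le\frac{G_k}{(1+4\eta)G_{k+1}}\quad\text{if also }\xi_k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We have $P_0=G_0^2>0$. Suppose inductively that $P_k>0$. Then \eqref{W2} gives $d_k^\top y_k\ge(1-\sigma)P_k$, and $1-\xi_k=P_k/(d_k^\top y_k)$ lies in the stated range. Abbreviate $\theta=\theta_{k+1}$. The identities
\[
\hat\beta_k=\frac{y_k^\top v_k}{d_k^\top y_k},\qquad \xi_ky_k=\tg_{k+1}-v_k,\qquad(1-\xi_k)y_k=v_k-\tg_k
\]
give
\begin{align}
P_{k+1}&=\theta G_{k+1}^2-\beta_kd_k^\top\tg_{k+1}=\theta G_{k+1}^2+\chi_k\big(\norm{v_k}^2-\tg_{k+1}^\top v_k\big),\label{Pid}\\
\beta_kP_k&=\chi_k(1-\xi_k)y_k^\top v_k=\chi_k\big(\norm{v_k}^2-\tg_k^\top v_k\big).\label{Bid}
\end{align}
By \eqref{Pid}, $P_{k+1}\ge(\theta-\frac14)G_{k+1}^2$. Since $\theta-\frac14\ge\eta\max\{1,\theta\}$, this proves \eqref{descent} and continues the induction. As $\chi_k\le1$ and $\sqrt{1+4\eta}\ge1+\eta$, identity \eqref{Pid} also gives
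\begin{equation}\label{Pv}
P_{k+1}\ge\chi_k(2\sqrt\theta-1)G_{k+1}\norm{v_k}\ge\eta\chi_kG_{k+1}\norm{v_k}.
\end{equation}

The triangle inequality in \eqref{iter} yields
\[
\frac1{c_{k+1}}\le\frac{\theta G_{k+1}^2+|\beta_k|\norm{d_k}G_{k+1}}{P_{k+1}}\le\frac1\eta+\frac{t_k}{c_k}.
\]
From $(1-\sigma)P_k\le\norm{d_k}\norm{y_k}$ we get $c_k\le\norm{y_k}/((1-\sigma)G_k)$. From \eqref{Bid} and \eqref{Pv} we get $t_k\le\norm{y_k}/(\eta(1-\sigma)G_k)$. This proves \eqref{qbound}.

If $\beta_k<0$, then \eqref{Bid} gives $|\beta_k|P_k\le\min\{\chi_kG_k\norm{v_k},G_k^2/4\}$. Together with \eqref{Pv} and \eqref{descent}, this is the first part of \eqref{tneg}. If also $\xi_k\ge0$, then $P_{k+1}\ge\theta G_{k+1}^2$ by \eqref{Pid}, which gives the second part.
\end{proof}

In the next three lemmas, $0\le j<N$, the iterate $x_N$ has been generated, and $\gamma\in(0,\frac12]$. We suppose that there are numbers $h_k$ with
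\begin{equation}\label{H}
h_j\ge\dots\ge h_{N-1}>0,\qquad h_k\le G_k,\qquad\max\{E_k,E_{k+1}\}\le\gamma h_k\qquad(j\le k<N).
\end{equation}
The constants $C$ do not depend on $\gamma$. Put $z_k=\Delta_k/(\lambda h_k^2)+\gamma^2$, so that
\begin{equation}\label{zb}
\Delta_k,\ \eps_k,\ \eps_{k+1}\le\lambda z_kh_k^2,\qquad E_k,\ E_{k+1}\le\sqrt{z_k}\,h_k.
\end{equation}
We call an index $k$ \emph{irregular} if the exact slopes satisfy
\begin{equation}\label{irr}
-g_k^\top d_k>\frac{2P_k}\eta\qquad\text{and}\qquad g_{k+1}^\top d_k>0,
\end{equation}
and \emph{regular} otherwise. An irregular step crosses a valley of $F$ that is steeper than the computed slope indicates. It may change the gradient greatly while hardly decreasing $\tF_k$.

\begin{lemma}\label{lem:steps}
Let \eqref{H} hold and $j\le k<N$.
\begin{enumerate}
\item[(a)] If $k$ is regular, then $q_k\le C\sqrt{z_k}\,h_k/G_k\le C\sqrt{z_k}$.
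\item[(b)] If $k$ is irregular, then $c_k\le\gamma$. If in addition $\beta_k<0$, then $q_k\le2/\eta$.
\item[(c)] If $k$ is irregular, $\beta_k\ge0$, and $k+1<N$, then $k+1$ is regular and $q_kq_{k+1}\le C\sqrt{z_{k+1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the first inequality in \eqref{irr} fails, then \eqref{key} with $(x,z)=(x_{k+1},x_k)$ gives
\[
\tfrac\lambda2\norm{\tg_{k+1}-g_k}^2\le\eps_k+2\alpha_kP_k/\eta\le\eps_k+2\Delta_k/(\delta\eta).
\]
If the second fails, then \eqref{key} with $(x,z)=(x_k,x_{k+1})$ gives $\frac\lambda2\norm{\tg_k-g_{k+1}}^2\le\Delta_k+\eps_{k+1}$. In both cases \eqref{zb} implies $\norm{y_k}\le C\sqrt{z_k}h_k$. Now use \eqref{qbound}.

(b) We have $2P_k<-g_k^\top d_k\le P_k+\gamma G_k\norm{d_k}$, so $c_k\le\gamma$. The second claim follows from \eqref{qbound} and \eqref{tneg}.

(c) Since $\beta_kg_{k+1}^\top d_k\ge0$ and $\norm{g_{k+1}}\le2G_{k+1}$,
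\[
-g_{k+1}^\top d_{k+1}\le\theta_{k+1}g_{k+1}^\top\tg_{k+1}\le2\theta_{k+1}G_{k+1}^2\le2P_{k+1}/\eta.
\]
Thus $k+1$ is regular. By \eqref{qbound} and (a),
\[
q_kq_{k+1}\le C\,\frac{G_k+G_{k+1}}{G_k}\cdot\frac{\sqrt{z_{k+1}}\,h_{k+1}}{G_{k+1}}\le2C\sqrt{z_{k+1}},
\]
because $h_{k+1}\le\min\{G_k,G_{k+1}\}$.
\end{proof}

Consecutive irregular steps are therefore possible only through negative conjugate parameters. The next lemma treats this back-and-forth motion by applying \eqref{key} across two steps.

\begin{lemma}\label{lem:rev}
There is $z_*>0$, depending only on $\delta,\sigma,\eta$, with the following property. Let \eqref{H} hold and $j\le k<N-1$. If $k$ and $k+1$ are irregular, $\beta_k<0$, $\beta_{k+1}<0$, and $z_k+z_{k+1}\le z_*$, then $q_kq_{k+1}\le1/(1+2\eta)$.
\end{lemma}

\begin{proof}
Write $z=z_k+z_{k+1}$ and $\theta=\theta_{k+1}$. By \eqref{qbound}, \eqref{tneg}, and $c_k,c_{k+1}\le\gamma\le\sqrt z$, we have $q_kq_{k+1}\le t_kt_{k+1}+3\sqrt z/\eta^2$. It is enough to prove that $t_kt_{k+1}\le1/(1+4\eta)$ for small $z$.

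Suppose instead that $t_kt_{k+1}>1/(1+4\eta)\ge\frac14$. By \eqref{tneg}, both factors are at least $\eta/4$. Hence \eqref{tneg} and \eqref{descent} give
\begin{equation}\label{comp}
G_{k+1}\le\eta^{-2}G_k,\qquad G_{k+2}\le\eta^{-2}G_{k+1},\qquad|\beta_k|P_k\ge\tfrac14\eta^2\theta G_kG_{k+1}.
\end{equation}
We claim that $r=\tg_{k+2}-\tg_k$ satisfies
\begin{equation}\label{return}
\norm r\le C\sqrt z\,G_k.
\end{equation}

\smallskip\noindent\textit{Case 1: $\alpha_k\le\alpha_{k+1}|\beta_k|$.} We have
\[
x_{k+2}-x_k=(\alpha_k-\alpha_{k+1}|\beta_k|)d_k-\alpha_{k+1}\theta\tg_{k+1}.
\]
Since $g_k^\top d_k<0$ and $\norm{g_k}\le2G_k$,
\[
-g_k^\top(x_{k+2}-x_k)\le2\alpha_{k+1}\theta G_kG_{k+1}\le\frac{2\Delta_{k+1}}{\delta\eta}\frac{G_k}{G_{k+1}}\le C\lambda zG_k^2.
\]
The last step uses $\Delta_{k+1}\le\lambda zh_{k+1}^2\le\lambda zG_kG_{k+1}$. By \eqref{key}, $\frac\lambda2\norm{\tg_{k+2}-g_k}^2\le\eps_k+C\lambda zG_k^2$. With \eqref{zb}, this gives \eqref{return}.

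\smallskip\noindent\textit{Case 2: $\alpha_k>\alpha_{k+1}|\beta_k|$.} Eliminating $d_k$ instead, we have
\[
x_k-x_{k+2}=\Big(\frac{\alpha_k}{|\beta_k|}-\alpha_{k+1}\Big)d_{k+1}+\frac{\alpha_k\theta}{|\beta_k|}\tg_{k+1}.
\]
Here $g_{k+2}^\top d_{k+1}>0$, and $\norm{g_{k+2}}\le G_{k+2}+E_{k+2}\le CG_k$. By \eqref{comp},
\[
-g_{k+2}^\top(x_k-x_{k+2})\le\frac{\alpha_k\theta}{|\beta_k|}G_{k+1}\norm{g_{k+2}}\le\frac{4\alpha_kP_k}{\eta^2}\frac{\norm{g_{k+2}}}{G_k}\le C\Delta_k.
\]
By \eqref{key}, $\frac\lambda2\norm{\tg_k-g_{k+2}}^2\le C\Delta_k+\Delta_{k+1}+\eps_{k+2}$. Again \eqref{zb} gives \eqref{return}.

\smallskip
For small $z$, \eqref{return} implies $G_{k+2}\ge G_k/(1+4\eta)$. By \eqref{comp}, the three norms $G_k,G_{k+1},G_{k+2}$ are then comparable. If $\xi_k$ and $\xi_{k+1}$ were both nonnegative, \eqref{tneg} would give
\[
t_kt_{k+1}\le\frac{G_k}{(1+4\eta)^2G_{k+2}}\le\frac1{1+4\eta},
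\]
contrary to our supposition. So one of them is negative.

For $i=k,k+1$, let $Q_i=-y_i^\top v_i=\xi_i\norm{y_i}^2-\tg_{i+1}^\top y_i$. These numbers are positive because $\beta_i<0$. Since $\xi_i<1$, we always have $Q_i\le-\tg_i^\top y_i$. If $\xi_i<0$, then also $Q_i\le-\tg_{i+1}^\top y_i$. Therefore
\[
Q_k+Q_{k+1}\le
\begin{cases}
-\tg_{k+1}^\top r,&\xi_k<0,\\
(\tg_{k+1}-\tg_k-\tg_{k+2})^\top r,&\xi_{k+1}<0.
\end{cases}
\]
In either case $Q_k\le C\sqrt z\,G_k^2$. On the other hand, \eqref{descent} and \eqref{comp} give $Q_k\ge(1-\sigma)|\beta_k|P_k\ge G_k^2/C$. These bounds are incompatible for small $z$.
\end{proof}

We can now recover, on average, the decrease that a steepest descent step would give.

\begin{lemma}\label{lem:avg}
There are $\gamma\in(0,\frac12]$ and $\kappa,K>0$, depending only on $\delta,\sigma,\eta$, such that \eqref{H} implies
\begin{equation}\label{avg}
\sum_{k=j}^{N-1}\frac{\Delta_k}{h_k^2}\ge\kappa\lambda\Big(N-j-K\log\frac1{c_j}\Big).
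\end{equation}
For $j=0$ the right-hand side equals $\kappa\lambda N$.
\end{lemma}

\begin{proof}
Label an index $\mathsf r$ if it is regular, $\mathsf p$ if it is irregular with $\beta_k\ge0$, and $\mathsf n$ if it is irregular with $\beta_k<0$. By Lemma~\ref{lem:steps}(c), only $\mathsf r$ can follow $\mathsf p$. Reading from the left, we can thus split $j,\dots,N-1$ into $M$ blocks of the forms
\[
\mathsf r,\quad\mathsf{pr},\quad\mathsf{nr},\quad\mathsf{npr},\quad\mathsf{nn},
\]
with at most two indices left over at the end.

For a block $B$, put $q_B=\prod_{k\in B}q_k$ and $z_B=\sum_{k\in B}z_k$. By Lemma~\ref{lem:steps}, there is $C_0\ge1$ such that $q_B\le C_0\sqrt{z_B}$ for the first four forms and $q_B\le C_0$ for the last. Reduce $z_*$ so that $C_0\sqrt{z_*}\le1/(1+2\eta)$. With Lemma~\ref{lem:rev}, every block with $z_B\le z_*$ then has $q_B\le1/(1+2\eta)$. Every other block has $\log q_B\le\log C_0+z_B/2$. Consequently, for all blocks,
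\[
\log q_B\le-\omega+C_1z_B,\qquad\omega=\log(1+2\eta),\quad C_1=\frac12+\frac{\omega+\log C_0}{z_*}.
\]
The product of the $q_B$ telescopes and is at least $c_j$. Hence
\[
\omega M\le C_1\sum_{k=j}^{N-1}z_k+\log(1/c_j).
\]

If $j$ is regular, the first block is a singleton and $3M\ge N-j$. Otherwise $c_j\le\frac12$, and $3M\ge N-j-2\ge N-j-3\log(1/c_j)$. With $\kappa=\omega/(6C_1)$ and $K=6+6/\omega$, both cases give
\[
\sum_{k=j}^{N-1}z_k\ge2\kappa(N-j)-\kappa K\log(1/c_j).
\]
None of these constants depends on $\gamma$. Choosing $\gamma=\min\{\frac12,\sqrt\kappa\}$ and using the definition of $z_k$ proves \eqref{avg}.
\end{proof}

From now on, $\gamma$ and $\kappa$ are the constants of Lemma~\ref{lem:avg}. We measure progress by the decreasing sequence $a_k=\tF_k-f^\star$. It bounds each of $f(p_k^a)-f^\star$, $F(x_k)-f^\star$, and $\frac\lambda2G_k^2$.

Under Assumption~\ref{ass:level}, convexity makes all level sets of $F$ compact, and $S\ne\emptyset$. Define
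\[
R(t)=\max\{\dist(x,S):F(x)\le f^\star+t\},\qquad R_0=R(a_0).
\]
The function $R$ is nondecreasing, and $R(t)\to0$ as $t\downarrow0$ by compactness. The ratio $R(t)/t$ is nonincreasing, by convexity of $F$ on the segment from $x$ to its projection on $S$. Also $R(t)\ge\sqrt{2\lambda t}$, since $F(x)-f^\star\le\dist(x,S)^2/(2\lambda)$.

Convexity gives $F(x_k)-f^\star\le(G_k+E_k)R(a_k)$. Moreover, $\tF_k-F(x_k)\le\min\{\eps_k,a_k\}\le\sqrt{\eps_ka_k}\le E_kR(a_k)$. Adding these bounds yields
\begin{equation}\label{gap}
a_k\le(G_k+2E_k)R(a_k).
\end{equation}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass:level}, every run of Algorithm~\ref{algo} has the following properties.
\begin{enumerate}
\item[(a)] After $N\ge1$ iterations, with $\eps=\max_{k\le N}\eps_k$,
\begin{equation}\label{main}
f(p_N^a)-f^\star\le a_N\le\max\Big\{\frac{4R_0^2}{\kappa\lambda N},\ \frac{2R_0}\gamma\sqrt{\frac{2\eps}\lambda}\Big\}.
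\end{equation}
\item[(b)] If the run is infinite, then $\lim_ka_k\le(2R_0/\gamma)\limsup_k\sqrt{2\eps_k/\lambda}$. In particular, if $\eps_k\to0$, then $f(p_k^a)\to f^\star$, $\norm{g(x_k)}\to0$, and $\dist(x_k,S)\to0$, so all accumulation points solve \eqref{prob}.
\item[(c)] If $\tol>0$ and $\eps_k\le\frac12\gamma^2\lambda\,\tol^2$ for all $k$, then the run stops within $4R_0/(\kappa\lambda\,\tol)$ iterations, at a point with $\norm{g(x_k)}\le\frac32\tol$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $E=\sqrt{2\eps/\lambda}$ and suppose that $a_N>2R_0E/\gamma$. Put $h_k=a_k/(2R_0)$. Then $E\le\gamma h_k$, and \eqref{gap} gives $G_k\ge2h_k-2E\ge h_k$. Thus \eqref{H} holds with $j=0$, and
\[
\kappa\lambda N\le4R_0^2\sum_{k<N}\frac{a_k-a_{k+1}}{a_k^2}\le4R_0^2\sum_{k<N}\Big(\frac1{a_{k+1}}-\frac1{a_k}\Big)\le\frac{4R_0^2}{a_N}.
\]

(b) Let $h=\lim_ka_k/(2R_0)$, and suppose that $\gamma h>\limsup_kE_k$. Choose $j$ with $E_k\le\gamma h$ for all $k\ge j$. As in (a), \eqref{H} holds with $h_k=h$ for every $N>j$. The left-hand side of \eqref{avg} is at most $a_j/h^2$, while the right-hand side tends to infinity with $N$. This contradiction proves the bound. If $\eps_k\to0$, then $a_k\to0$. The remaining claims follow from $\dist(x_k,S)\le R(a_k)$ and $\norm{g(x_k)}\le\dist(x_k,S)/\lambda$.

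(c) Suppose that $N$ iterations are performed. For $k<N$ we have $G_k>\tol$ and $E_k\le G_k/2$, so $a_k\le2G_kR_0$ by \eqref{gap}. Hence \eqref{H} holds with $j=0$ and $h_k=\max\{\tol,a_k/(2R_0)\}$. It follows that
\[
\kappa\lambda N\le\int_0^\infty\frac{dt}{\max\{\tol,t/(2R_0)\}^2}=\frac{4R_0}{\tol}.
\]
The bound at termination follows from \eqref{graderr}.
\end{proof}

\begin{remark}
If $f$ is only bounded below, taking $h_k=\tol$ in the proof of (c) gives termination within $a_0/(\kappa\lambda\,\tol^2)$ iterations, without Assumption~\ref{ass:level}.
\end{remark}

\begin{remark}
A line search with a fixed tolerance may fail when $c_k$ is small. For $\delta<\sigma$, Proposition~\ref{prop:search} offers two remedies, and the theorem covers both. One may lower $\eps_{k+1}$ and keep the direction. Alternatively, fix $\eps_k=\lambda\,\tol^2\min\{\gamma^2/2,(\sigma-\delta)^2/8\}$ and allow $J=C\log(2+a_0/(\lambda\,\tol^2))$ trials. If they fail, replace $\chi_{k-1}$ by $0$ and search again. Then $m=G_k>\tol$, so the second search succeeds. The whole run uses at most $1+8JR_0/(\kappa\lambda\,\tol)$ inexact evaluations.
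\end{remark}

\subsection{Linear convergence rate under quadratic growth}

The error term in \eqref{main} disappears under a relative criterion, of the kind introduced for proximal methods by Rockafellar \cite{rock}.

\begin{assumption}\label{ass:rel}
For every $k$, $\eps_{k+1}\le\eps_k$ and $\eps_k\le\frac12\gamma^2\lambda\norm{\tg_k}^2$.
\end{assumption}

Both inequalities can be tested inside the proximal solver, since neither involves a direction that has yet to be computed. We also weaken strong convexity as follows.

\begin{assumption}\label{ass:qg}
There is $\mu>0$ with $f(x)-f^\star\ge\frac\mu2\dist(x,S)^2$ for all $x$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{ass:level} and~\ref{ass:rel}, after $N\ge1$ iterations,
\begin{equation}\label{integral}
\int_{a_N}^{a_0}\frac{R(t)^2}{t^2}\,dt\ge\frac{\kappa\lambda N}4.
\end{equation}
Consequently $a_N\le4R_0^2/(\kappa\lambda N)$, and $a_N=o(1/N)$ in an infinite run. If Assumption~\ref{ass:qg} also holds and $\nu=\mu/(1+\lambda\mu)$, then
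\[
a_N\le a_0e^{-\kappa\lambda\nu N/8},\qquad\dist(x_N,S)\le\sqrt{2a_0/\nu}\;e^{-\kappa\lambda\nu N/16}.
\]
\end{theorem}

\begin{proof}
Let $h_k=\min_{i\le k}G_i$. For $i\le k$ we have $E_{k+1}\le E_k\le E_i\le\gamma G_i$, so \eqref{H} holds with $j=0$. By \eqref{gap}, $2G_i\ge a_i/R(a_i)$. Since $t/R(t)$ is nondecreasing, $2h_k\ge t/R(t)$ for $0<t\le a_k$. Thus $\Delta_k/h_k^2\le4\int_{a_{k+1}}^{a_k}R(t)^2t^{-2}\,dt$, and \eqref{avg} gives \eqref{integral}.

If $a_N=0$, the other claims are trivial. Otherwise the integral is at most $R_0^2/a_N$. For each $s>0$ it is also at most $R_0^2/s+R(s)^2/a_N$. Hence $\limsup_NNa_N\le4R(s)^2/(\kappa\lambda)$, and we let $s\downarrow0$.

Under Assumption~\ref{ass:qg}, the Cauchy--Schwarz inequality and $1/\nu=1/\mu+\lambda$ give
\[
F(x)-f^\star\ge\frac\mu2\dist(p(x),S)^2+\frac1{2\lambda}\norm{x-p(x)}^2\ge\frac\nu2\dist(x,S)^2.
\]
So $R(t)^2\le2t/\nu$. Then \eqref{integral} yields $\log(a_0/a_N)\ge\kappa\lambda\nu N/8$, and $\dist(x_N,S)\le R(a_N)$ completes the proof.
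\end{proof}

\subsection{Sharpness of the results}

By the \emph{untruncated method} we mean Algorithm~\ref{algo} with $\chi_k=\theta_{k+1}=1$ and $\tol=0$. It is classical that nonlinear CG need not be accelerated \cite{ny}. Part (b) below confirms this in our setting, using the interpolation conditions of \cite{thg}. Cyclic trajectories serve a similar purpose for subspace methods in \cite{kdg}.

\begin{proposition}\label{prop:lower}
Neither term in \eqref{main} can be improved by more than a constant factor.
\begin{enumerate}
\item[(a)] For all $\eps,\lambda>0$, there is an infinite run of the untruncated method on $\R$ with $\eps_k=\eps$ and $a_k\ge\frac14R_0\sqrt{2\eps/\lambda}$ for every $k$. Here $R_0$ can be any number at least $2\sqrt{2\lambda\eps}$.
\item[(b)] Let $\delta\le\frac14$. For all $N\ge1$ and $\lambda>0$, there are a coercive polyhedral $f$ on $\R^3$ and a run of the untruncated method with $\eps_k=0$ and $a_N\ge cR_0^2/(\lambda N)$, where $c>0$ is absolute.
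\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $E=\sqrt{2\eps/\lambda}$, $f(x)=E|x|/2$, and $x_0\ge\lambda E$. Let the evaluations return $\tg_k=-\sigma^kE/2$. Then $d_k>0$ by descent, and \eqref{W2} holds with equality. The error $\tF_k-F(x_k)=\lambda(1+\sigma^k)^2E^2/8$ is at most $\eps$ and strictly decreasing. So \eqref{W1} holds if $\alpha_k$ is small enough. Finally, $R_0=x_0+\lambda E\le2x_0$ and $a_k\ge f(p_k^a)\ge Ex_0/2$.

(b) Rescaling $f$, we may take $\lambda=\frac18$. Let $b=(\sqrt5-1)/2$, $r=\sqrt{b^3/2}$, and $w=e^{\mathrm i\pi/5}$. In $\R^3=\mathbb C\times\R$, prescribe
\[
d_k=-(w^{2k-1},r/b^2),\qquad g_0=-d_0,\qquad g_k=(w^{2k},r)\quad(k\ge1),
\]
with $x_0=0$ and $x_{k+1}=x_k+d_k$. Prescribe the values $V_0=Nb+\frac34$ and $V_k=(2N-k)b/2$ for $k\ge1$. We use $b^2=1-b$, $\cos(2\pi/5)=b/2$, and $w+bw^{-2}=1$. For $j\ge1$,
\[
g_j^\top d_k=-\cos\frac{(2(k-j)-1)\pi}5-\frac b2,\qquad g_0^\top d_k=-\cos\frac{2k\pi}5-\frac1{2b}.
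\]
In particular $g_{k+1}^\top d_k=0$, and
\[
\hat\beta_0=\frac{1+b^3/2}{1+1/(2b)}=b,\qquad\hat\beta_k=\frac{1-b/2}{1+b^3/2}=b\quad(k\ge1),\qquad d_{k+1}=-g_{k+1}+bd_k.
\]
Also $V_k-V_{k+1}\ge-\frac14g_k^\top d_k$. These data therefore obey the algorithm with $\alpha_k=1$.

Put $I_{jk}=V_k-V_j-g_j^\top(x_k-x_j)$. For $j,k\ge1$, summing the inner products above shows that $I_{jk}$ equals $0$, $\frac{1+b}2$, $1+b$, $1+\frac b2$, $\frac b2$ for $k-j\equiv0,1,2,3,4\pmod5$, respectively. Likewise $I_{j0}\ge\frac34$, and
\[
I_{0k}=\frac k2-\frac34+\sum_{i=0}^{k-1}\cos\frac{2i\pi}5\ge\frac34.
\]
For $j,k\ge1$ we have $\norm{g_j-g_k}^2\le4$, with $g_j=g_k$ if $j\equiv k$, and $\norm{g_0-g_k}^2\le6$. Hence $I_{jk}\ge\frac\lambda2\norm{g_j-g_k}^2$ for all $j,k\ge0$. For large $W$, define
\[
f(u)=\max\Big\{0,\ \norm u_\infty-W,\ \max_{0\le j\le N}\big[V_j+g_j^\top(u-x_j)+\tfrac\lambda2\norm{g_j}^2\big]\Big\}.
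\]
At $x_k-\lambda g_k$, the $k$th affine function has the positive value $V_k-\frac\lambda2\norm{g_k}^2$. It exceeds the $j$th by $I_{jk}-\frac\lambda2\norm{g_j-g_k}^2\ge0$. Thus $p(x_k)=x_k-\lambda g_k$, $g(x_k)=g_k$, and $F(x_k)=V_k$ for $k\le N$. Also $f^\star=f(0,0,-W)=0$.

Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, the constant depending only on the constraint normals. The slopes of $f$ lie in a fixed finite set, so $\dist(u,S)\le Hf(u)$ with $H$ absolute. Therefore $R_0\le HV_0+\sqrt{2\lambda V_0}=O(N)$, whereas $a_N=Nb/2$.
\end{proof}

Our last result shows that the monotonicity in Assumption~\ref{ass:rel} cannot be omitted. In particular, Theorem~\ref{thm:linear} cannot be obtained by treating each gradient as a small relative perturbation of the exact one.

\begin{proposition}\label{prop:fail}
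Let $\lambda=1$ and $0<\zeta\le\frac12$. There are a coercive polyhedral $f$ on $\R^2$ and an infinite run of the untruncated method such that $\eps_k\le\zeta^2\norm{\tg_k}^2$ and $\norm{g(x_k)}\ge1$ for every $k$.
\end{proposition}

\begin{proof}
Let $M$ be large and $T=M^3$. Constants in $O(\cdot)$ depend only on $\zeta$ and $\delta$, and congruences are modulo $3$.

\smallskip\noindent\textit{The gradients.} Extend $(H_1,H_2,H_3)=((1+\zeta)M,M,1)$ periodically, and define
\[
m_1=1,\quad m_{k+1}=\frac{H_{k+1}m_k}{H_{k+1}-H_k},\qquad\vartheta_1=0,\quad\vartheta_{k+1}=\vartheta_k+\frac{m_k}{H_k}.
\]
Then $m_2=-1/\zeta$, the numbers $m_3,m_4$ are positive and $O(1/M)$, and $m_{k+3}=m_4m_k$. Hence $\vartheta_k$ has a limit $\vartheta$, and
\begin{equation}\label{sums}
\sum_{k\ge3}|m_k|+\sum_{k\ge1}|\vartheta_k-\vartheta|=O(1/M).
\end{equation}
Prescribe $\tg_0=(0,-1)$ and $\tg_k=H_k(1,\vartheta_k)$ for $k\ge1$. The recursions make $\tg_{k+2}$ parallel to $y_k$. If $\tg_{k+1}^\top d_k=0$, then \eqref{beta} gives $y_k^\top d_{k+1}=0$, and so $\tg_{k+2}^\top d_{k+1}=0$. Since $\tg_1^\top d_0=0$, this orthogonality holds for all $k$, and so does \eqref{W2}.

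For $k\ge1$, put $e_k=(-\vartheta_{k+1},1)$. Then $\tg_{k+1}^\top e_k=0$ and $\tg_k^\top e_k=-m_k$, so $d_k$ is a positive multiple of $m_ke_k$.

\smallskip\noindent\textit{The iterates.} Define the affine functions
\begin{gather*}
A(u)=u_1+\vartheta u_2-\zeta(u_2+T)-2\delta T/\zeta,\qquad B(u)=M\big(u_1+\vartheta u_2+\zeta(u_2-T)\big),\\
\ell_0(u)=-u_2-2T-2T/\zeta.
\end{gather*}
For $k\ge1$, let $\ell_k=A$ if $k\equiv0$ and $\ell_k=B$ otherwise. Let $n_k$ be the gradient of $\ell_k$, and set
\[
\eps_k=\tfrac12\norm{\tg_k-n_k}^2,\qquad\Phi_k(x)=\ell_k(x-\tg_k)+\tfrac12\norm{\tg_k}^2=\ell_k(x)-\tfrac12\norm{n_k}^2+\eps_k.
\]
Then $\eps_0=0$. For $k\ge1$ with $k\equiv1,2,0$, the tolerance $\eps_k$ equals $\zeta^2M^2+O(M)$, $\frac12\zeta^2M^2+O(M)$, and $\frac12\zeta^2+O(1/M)$, respectively. Thus $\eps_k\le\zeta^2\norm{\tg_k}^2$ for large $M$.

Let $x_1=(-\vartheta T,T)$ and $x_{k+1}=x_k+\tau_ke_k$ for $k\ge1$, where
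\begin{equation}\label{tau}
\tau_k=\frac{\Phi_k(x_k)-\Phi_{k+1}(x_k)}{n_{k+1}^\top e_k+\delta m_k},\qquad\text{so that}\qquad\Phi_{k+1}(x_{k+1})=\Phi_k(x_k)-\delta m_k\tau_k.
\end{equation}
The denominator is $\zeta M+O(1)$ if $k\not\equiv2$, and $-\zeta+\delta m_k+O(1/M)$ if $k\equiv2$. We claim that
\begin{equation}\label{tauest}
\tau_k=\tfrac12\zeta M+O(1),\quad-2T+O(M^2),\quad2T+O(M^2)\qquad\text{for }k\equiv1,2,0,\text{ respectively}.
\end{equation}
For $k\equiv1$ the numerator is $\eps_k-\eps_{k+1}$, and for $k=2$ it is $2T(\zeta+\delta/\zeta)+O(M^2)$. This proves these cases and gives $\Phi_3(x_3)=-2\delta T/\zeta+O(M^2)$.

Now let $k\ge3$, and suppose that $|\tau_i|\le3T$ for $1\le i<k$. By \eqref{sums} and \eqref{tau}, uniformly in $k$,
\[
(1,\vartheta)^\top x_k=O(M^2),\qquad\ell_k(x_k)=\Phi_k(x_k)+O(M^2)=-2\delta T/\zeta+O(M^2).
\]
So the second coordinate of $x_k$ is $-T+O(M^2)$ if $k\equiv0$, and $T+O(M^2)$ otherwise. The numerator in \eqref{tau} is then $2\zeta MT+O(T)$ for $k\equiv0$ and $2\zeta T+O(M^2)$ for $k\equiv2$. This gives \eqref{tauest} and $|\tau_k|\le3T$, completing the induction. In particular the iterates are bounded, and $m_k\tau_k>0$, so each step is a positive multiple of $d_k$.

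\smallskip\noindent\textit{The objective.} By these estimates, $\ell_k$ exceeds the other two affine functions at $x_k$ by at least $\zeta T$ for every $k\ge1$. All slopes are $O(M)$, so $\ell_k$ is the largest on the ball of radius $2M$ about $x_k$.

Take $x_0=x_1-\alpha_0(0,1)$. As $\alpha_0$ increases, $\ell_0(x_0)$, $A(x_0)$, and $B(x_0)$ change at the rates $1$, $\zeta-\vartheta$, and $-M(\zeta+\vartheta)$. For large $\alpha_0$, the function $\ell_0$ is therefore the largest on the ball of radius $2M$ about $x_0$, and $\Phi_0(x_0)-\Phi_1(x_1)\ge\delta\alpha_0$.

Let $f=\max\{\ell_0,A,B,\norm\cdot_\infty-W\}$, with $W$ so large that the last term is inactive on all these balls. Then $g(x_k)=n_k$, which has norm at least $1$. The point $p_k^a=x_k-\tg_k$ gives $\tF_k=\Phi_k(x_k)=F(x_k)+\eps_k$. Condition \eqref{W1} holds by \eqref{tau} and the choice of $\alpha_0$.
\end{proof}

\begin{remark}
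Sharpness here refers to Algorithm~\ref{algo}. With exact evaluations, accelerated proximal point methods attain the faster rate $O(1/N^2)$ \cite{guler}. We have not optimized $\gamma$ and $\kappa$, and we do not claim that the whole sequence $\{x_k\}$ converges when the minimizer is not unique.
\end{remark}

\end{document}
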